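# Learned Gradient Retraction Methods: Near-Optimal Stochastic Optimization on Stiefel Manifolds under Hilbertian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive gradient methods find an $\varepsilon$-critical point on the Stiefel manifold $\mathrm{St}(n,r)$ with about $\varepsilon^{-3}$ stochastic gradients, or $N+\sqrt N\varepsilon^{-2}$ for a sum of $N$ functions. We reduce both counts to $\tilde O(\varepsilon^{-2})$ under two conditions: samples can be stored and reused, and the gradient noise has finite variance in a reproducing kernel Hilbert space with bounded Lipschitz features and a computable kernel. The online rate is optimal up to logarithms. The noise condition covers polynomial and suitably analytic losses of bounded data, including those of independent component analysis and $\ell^4$ dictionary learning, with constants independent of $n$. For these losses and fixed $r$, the total running time is $\tilde O(n\varepsilon^{-2})$. The method learns the errors of a hierarchy of mini-batches along its own trajectory. It needs no vector transport, gradient Lipschitz constant, noise level or horizon. When the noise is a bounded Hilbert–Schmidt image of unknown bounded Lipschitz features, a second method needs no kernel and uses $\tilde O(\min\{N^{1/3},\varepsilon^{-1/2}\}\varepsilon^{-2})$ gradients.

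## 1 Introduction

Orthogonality constraints occur in principal component analysis (PCA), independent component analysis (ICA), dictionary learning, matrix completion and neural network training. Let $\mathcal M=\mathrm{St}(n,r)=\{X\in\mathbb R^{n\times r}:X^\top X=I_r\}$. These tasks have the form
$$\min_{X\in\mathcal M}\ f(X)=\mathbb E_\xi[f(X;\xi)].\tag{1}$$
In the online setting, $\xi$ has an unknown distribution. In the finite-sum setting, it is uniform on $\{1,\dots,N\}$. A *gradient call* evaluates $\nabla f(X;\xi)$ at one feasible point for one sample. Samples may be stored, and every repeated evaluation is counted.

We study problems whose noise is *Hilbertian*:
$$\nabla f(X;\xi)=\nabla f(X)+\Psi(X)w_\xi,\qquad \mathbb E\|w_\xi\|^2\le\sigma^2.\tag{2}$$
Here $w_\xi$ is an unobserved vector in a Hilbert space. The linear maps $\Psi(X)$ have norm at most one and are $\Lambda$-Lipschitz in $X$. They enter the algorithm only through $\Lambda$ and the kernel $\mathcal K(X,Y)=\Psi(X)\Psi(Y)^*$. The noise may be nonlinear in $X$, and the mean $f$ may be any smooth nonconvex function.

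• **Recursive Gradient Estimation.** SPIDER [2], nested variance reduction [3] and STORM [4] attain the online rate $\varepsilon^{-3}$ up to logarithms. The first two also attain the finite-sum rate $N+\sqrt N\varepsilon^{-2}$. Riemannian versions appear in [5, 6]. Yuan, Sun and Yuan [1], building on [7], run the recursion in the ambient space and so avoid vector transport. Their RGR methods are our starting point. We keep the ambient estimator and ask whether these rates are the right ones for the motivating applications.

• **Lower Bounds and Structured Losses.** For general Euclidean problems, the rates cannot be improved. The online lower bound is $\Omega(\varepsilon^{-3})$ [8], even with higher-order smoothness [9]. The finite-sum rate is optimal under individual smoothness [10], and remains so with a Lipschitz Hessian when $\varepsilon\gtrsim1/N$ [11].

For generalized linear losses, $O(\varepsilon^{-2})$ *samples* suffice by uniform convergence [12]. However, solving the resulting finite sum by variance reduction again takes $\varepsilon^{-3}$ gradient calls. PCA has specialized algorithms with stronger guarantees [13]. For nonquadratic losses of arbitrary bounded data, we know of no earlier method that runs in time nearly linear in $n\varepsilon^{-2}$.

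• **Learned Control Variates.** The closest idea is Heinrich's multilevel method for parametric integration [14]. It uses many samples at a few grid points and few samples at many grid points, and gives oracle bounds near $\varepsilon^{-2}$ for sufficiently smooth functions in fixed dimension. We replace the grid by online learning along the trajectory, which removes the dependence on dimension.

Our analysis combines the Widrow–Hoff loss bound [15], random label requests [16], random levels [17] and the nested reference points of [3]. Answering adaptive queries with an online learner is familiar from private data analysis [18]. Our second method is related to reduced-basis control variates [19] and Hessian tracking [20].

• **Contributions.**

**(i)** Under (2), we answer $s$ adaptively chosen gradient queries with $O(b\log 2s)$ expected calls each. The *sum* of all $s$ squared errors is $O(\sigma^2\log^2(2s)/b)$ in expectation. Up to logarithms, this is the error bound for a single mini-batch of size $b$ (Theorem 1).

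**(ii)** The resulting learned gradient retraction method, LGR-Kernel, finds an $\varepsilon$-critical point with $\tilde O(\varepsilon^{-2})$ gradient calls, kernel applications and retractions, independently of $N$ (Theorem 2). This is optimal online up to logarithms (Proposition 2). It gives nearly linear running time for the analytic ridge losses of Section 2 (Corollary 1).

**(iii)** Under a Hilbert–Schmidt form of (2), LGR-Blind improves on the recursive rates without knowing the kernel (Theorem 3).

| Method | Noise condition | Online | Finite sum |
|---|---|---|---|
| RGR-SRM [1], RSRM [6] | smooth samples | $\varepsilon^{-3}$ | $\varepsilon^{-3}$ |
| RGR-SPIDER [1] | smooth samples | – | $N+\sqrt N\varepsilon^{-2}$ |
| R-SPIDER [5] | smooth samples | $\varepsilon^{-3}$ | $\min\{N+\sqrt N\varepsilon^{-2},\varepsilon^{-3}\}$ |
| **LGR-Blind** | Assumption 3 | $\varepsilon^{-5/2}$ | $\min\{N^{1/3}\varepsilon^{-2},\varepsilon^{-5/2}\}$ |
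| **LGR-Kernel** | Assumption 2 | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |

*Table 1. Gradient calls, omitting logarithms and problem constants. The last two methods reuse samples and assume more about the noise.*

## 2 Applications

This section describes three families that satisfy (2). Proposition 1 gives their kernels and constants.

• **(A) Analytic Ridge Losses.** Let $x_1,\dots,x_r$ be the columns of $X$, and let
$$f(X;\xi)=\sum_{c=1}^r\phi_{c,\xi}(a_\xi^\top x_c),\qquad \|a_\xi\|\le1.$$
We require each derivative $\phi'_{c,\xi}$ to extend holomorphically to the disc $|z|<\sqrt2$, with modulus at most $B$ there. No generative model is assumed.

Examples are PCA with $\phi(u)=-u^2/2$, dictionary learning with $\phi(u)=-u^4/4$ [21], and ICA with $\phi(u)=\pm\log\cosh u$ [22]. The last qualifies because $\sqrt2<\pi/2$. Any fixed polynomial or entire link qualifies for bounded data after rescaling.

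• **(B) Polynomial and Power-Series Losses.** Suppose that, on $\mathcal M$,
$$\nabla f(X;\xi)=\sum_{j\ge0}C_{j,\xi}[X^{\otimes j}],\qquad \sigma_{\rm ser}^2:=2\sum_{j\ge0}(2r)^j\,\mathbb E\|C_{j,\xi}\|_{\rm HS}^2<\infty,$$
where the $C_{j,\xi}$ are linear maps and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.

The matrix completion loss $\frac12\|\mathcal P_{\Omega_i}(A_i-Y_iX^\top)\|^2$ in [1] has this form. Its nonzero coefficients have norms $\|\mathcal P_{\Omega_i}A_i\|\|Y_i\|$ and $|\Omega_i|^{1/2}\|Y_i\|^2$.

Another example is $\phi(\mathcal A_\xi X)$, where $\phi$ is a fixed polynomial on $\mathbb R^p$ and $\mathcal A_\xi$ is a linear contraction. Composition with contractions does not increase Hilbert–Schmidt norms, so $\sigma_{\rm ser}$ is bounded independently of $n$.

• **(C) Smooth Losses.** Suppose that $\nabla f(\cdot;\xi)$ is $C^\nu$ on a fixed bounded neighborhood of $\mathcal M$, for an integer $\nu\ge(nr+3)/2$, and that its $C^\nu$ norm has a finite second moment. This covers an orthogonal convolutional layer in a network with bounded inputs and infinitely differentiable layers and loss. Here $\sigma$ may depend on the dimension. ReLU activations and max pooling are not covered.

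## 3 The Proposed Methods

The two methods share an outer loop. They differ in the subroutine, called a *tracker*, that estimates gradients and gradient differences.

### 3.1 Geometric Preliminaries

A matrix $D$ is tangent at $X\in\mathcal M$ if $X^\top D+D^\top X=0$. Define
$$\Pi_X(G)=G-XG^\top X,\qquad \operatorname{Retr}_X(D)=(X+D)(I_r+D^\top D)^{-1/2}.$$
As in [1], the Riemannian gradient is $\operatorname{grad}f(X)=\Pi_X(\nabla f(X))$. The following facts are standard.

**Lemma 1** (proof in C.1). *For $X\in\mathcal M$ and $G\in\mathbb R^{n\times r}$, the matrix $\Pi_X(G)$ is tangent, and*
$$\|\Pi_X(G)\|\le2\|G\|,\qquad \langle G,\Pi_X(G)\rangle\ge\tfrac12\|\Pi_X(G)\|^2.$$
*For tangent $D$,*
$$\|\operatorname{Retr}_X(D)-X\|\le\|D\|,\qquad\|\operatorname{Retr}_X(D)-X-D\|\le\tfrac12\|D\|^2.$$

### 3.2 The Outer Loop

A *query* $q$ is a feasible point $X$ or a pair $(X,Y)$ of feasible points. For a point, put
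$$g(q;\xi)=\nabla f(X;\xi),\qquad g(q)=\nabla f(X),\qquad \Psi_q=\Psi(X).$$
For a pair, each symbol denotes the value at $X$ minus the value at $Y$.

An $(s,R)$-tracker receives $s$ queries one at a time, each with $\|\Psi_q\|_{\rm op}\le R$, and returns an estimate of each $g(q)$. Every new tracker draws its own samples.

> **Algorithm 1: LGR**
>
> **Input:** $X_0\in\mathcal M$, an integer $H\ge1$, and $\theta>0$.
>
> **Initialization:** Set $S=2^H$, $T=S^2$ and $\eta=\theta/\sqrt T$. Create an $(S,1)$-tracker for scale $S$. For each $s\in\{1,2,4,\dots,S/2\}$, create an $(s,\Lambda\eta s)$-tracker for scale $s$, to be replaced by a new one whenever its $s$ queries are used up.
>
> **For** $t=0,\dots,T-1$:
>
> (S1) Set $s=s(t):=\gcd(t,S)$, so that $s(0)=S$.
>
> (S2) If $s=S$, let $G_t$ be the answer of the scale-$S$ tracker to $X_t$. Otherwise, let $G_t$ be $G_{t-s}$ plus the answer of the scale-$s$ tracker to $(X_t,X_{t-s})$.
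>
> (S3) Set $Q_t=\Pi_{X_t}(G_t)$ and $X_{t+1}=\operatorname{Retr}_{X_t}(-\eta Q_t/\|Q_t\|)$. If $Q_t=0$, set $X_{t+1}=X_t$.
>
> **Output:** $X_\tau$, with $\tau$ uniform on $\{0,\dots,T-1\}$.

Lemma 1 gives $\|X_t-X_{t-s}\|\le s\eta$. Hence every query respects the bound $R$ of its tracker.

### 3.3 LGR-Kernel Method

The kernel tracker evaluates a small fixed batch at every query. For each $j$, it also predicts how the batch average would change if the batch size were doubled from $2^{j-1}b$ to $2^jb$. It checks that prediction with probability $2^{-j}$ and learns from the discrepancy. LGR-Kernel is Algorithm 1 with this tracker and $b=s$.

> **Algorithm 2: Kernel tracker**
>
> **Input:** $s=2^J$, $R>0$, and a base batch size $b$.
>
> **Initialization:** Draw $bs$ independent samples. For $0\le j\le J$, let $\bar g_j(q)$ be the average of $g(q;\xi)$ over the first $2^jb$ samples. Set $u_1=\dots=u_J=0$.
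>
> **On query** $q$:
>
> (S1) Return $\hat g=\bar g_0(q)+\sum_{j=1}^J\Psi_qu_j$.
>
> (S2) Draw a fresh level $\ell\in\{0,\dots,J\}$ with $\mathbb P(\ell\ge j)=2^{-j}$.
>
> (S3) For $j=1,\dots,\ell$, update
> $$u_j\leftarrow u_j+R^{-2}\Psi_q^*\big(\bar g_j(q)-\bar g_{j-1}(q)-\Psi_qu_j\big).$$

**Remark 1.** No Hilbert-space vector is formed. Each $u_j=\sum_i\Psi_{q_i}^*U_{j,i}$ is stored as a list of queries $q_i$ and matrices $U_{j,i}\in\mathbb R^{n\times r}$. Computing one term $\Psi_q\Psi_{q_i}^*U_{j,i}$ takes at most four *kernel applications* $U\mapsto\mathcal K(X,Y)U$.

### 3.4 LGR-Blind Method

The blind tracker describes a query by the gradients of a few probe samples. It then predicts batch errors from this description by ridge regression. LGR-Blind is Algorithm 1 with this tracker. For a finite sum, queries at scales with $s^{3/2}>N$ are instead answered exactly.

> **Algorithm 3: Blind tracker**
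>
> **Input:** $s$, $R$ and $\sigma$. Set $m=\lceil\sqrt s\rceil$ and $\lambda=8\sigma^2R^2/m$.
>
> **Initialization:** Independently draw $s$ blocks of $s$ samples and $s$ probe pairs $(\xi_a,\xi'_a)$. Let $g^i(q)$ be the average of $g(q;\xi)$ over block $i$, and let $\bar g(q)=s^{-1}\sum_i g^i(q)$. Define the column vectors
> $$z(q)=(2s)^{-1/2}\big(g(q;\xi_a)-g(q;\xi'_a)\big)_{a\le s},\qquad y(q)=\big(g^i(q)-\bar g(q)\big)_{i\le s}.$$
> Start with empty matrices $\mathbf Z,\mathbf Y$. To *record* $q$ means to compute $z(q),y(q)$ and append them to $\mathbf Z,\mathbf Y$.
>
> **On query** $q$:
>
> (S1) Compute $z=z(q)$, $c=(\mathbf Z^\top\mathbf Z+\lambda I)^{-1}\mathbf Z^\top z$ and $\rho=(\|z\|^2-z^\top\mathbf Zc)/\lambda$.
>
> (S2) If $\rho>1$, record $q$ and return $\bar g(q)$.
>
> (S3) Otherwise, draw independent uniform block indices $i_1,\dots,i_m$. With $\hat y=\mathbf Yc$, return
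> $$\hat g=\frac1m\sum_{a=1}^m\big(g^{i_a}(q)-\hat y_{i_a}\big).$$
> Then record $q$ with probability $1/m$, using a fresh coin.

## 4 Convergence Analysis for the LGR Methods

### 4.1 Initial Theoretical Analysis

**Assumption 1.** The gradient $\nabla f$ is $L$-Lipschitz on the convex hull of $\mathcal M$. On $\mathcal M$, we have $\|\nabla f\|\le C_f$ and $\mathbb E\nabla f(X;\xi)=\nabla f(X)$. Also, $f(X_0)-\min_{\mathcal M}f\le\Delta$.

**Assumption 2** (Known kernel). There are a separable Hilbert space $\mathcal H$, linear maps $\Psi(X):\mathcal H\to\mathbb R^{n\times r}$ and a centered random vector $w_\xi\in\mathcal H$ such that, almost surely, (2) holds for all $X\in\mathcal M$. Moreover,
$$\|\Psi(X)\|_{\rm op}\le1,\qquad\|\Psi(X)-\Psi(Y)\|_{\rm op}\le\Lambda\|X-Y\|.$$
The algorithm knows $\Lambda$ and can apply $\mathcal K(X,Y)=\Psi(X)\Psi(Y)^*$.

**Assumption 3** (Unknown features). Almost surely, for all $X\in\mathcal M$,
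$$\nabla f(X;\xi)=\nabla f(X)+W_\xi\Phi(X).$$
Here $\Phi$ is a $\Lambda$-Lipschitz map into the unit ball of a separable Hilbert space, $\mathbb EW_\xi=0$, and $\|W_\xi\|_{\rm HS}\le\sigma$ almost surely. The algorithm knows $\sigma$ and $\Lambda$, but not $\Phi$.

We take the bounds $\Delta,\sigma,\Lambda$ to be positive. Assumption 3 gives (2) with $\Psi(X)W=W\Phi(X)$, so the notation of Section 3.2 applies to it. Both noise assumptions imply bounded variance and mean-square smoothness on $\mathcal M$. They are stronger because one variance budget is shared by all points of the manifold.

**Proposition 1** (Applications, proof in C.2). *With unbiased gradients, the families of Section 2 satisfy Assumption 2 as follows. Each kernel application takes $O(nr)$ operations.*

| Family | Action of $\mathcal K(X,Y)$ | $\sigma^2$ | $\Lambda$ |
|---|---|---|---|
| (A) | divide column $c$ by $2-x_c^\top y_c$ | $2rB^2$ | $1$ |
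| (B) | divide by $2-\langle X,Y\rangle/r$ | $\sigma_{\rm ser}^2$ | $r^{-1/2}$ |
| (C) | multiply by $(1+d)e^{-d}$, where $d=\lVert X-Y\rVert$ | finite | $1$ |

*Family (A) also satisfies Assumption 1 with $L=3B$, $C_f=\sqrt rB$ and $\Delta=2rB$.*

**Definition 1.** A random point $X\in\mathcal M$ is *$\varepsilon$-critical* if $\mathbb E\|\operatorname{grad}f(X)\|\le\varepsilon$.

Descent requires only a small average estimation error. This is why a tracker can check its predictions at random times and need not detect each mistake.

**Lemma 2** (Descent, proof in C.3). *Under Assumption 1, Algorithm 1 satisfies*
$$\frac1T\sum_{t<T}\|\operatorname{grad}f(X_t)\|\le\frac{2\Delta}{\eta T}+(L+C_f)\eta+\frac4T\sum_{t<T}\|G_t-\nabla f(X_t)\|.$$

**Lemma 3** (Accumulated error, proof in C.4). *Suppose every $(s,R)$-tracker in Algorithm 1 satisfies*
$$\mathbb E\sum_{k=1}^s\|\hat g_k-g(q_k)\|\le\kappa R\log_2(2s).\tag{3}$$
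*Then*
$$\frac1T\sum_{t<T}\mathbb E\|G_t-\nabla f(X_t)\|\le\kappa\left(\frac{H+1}{\sqrt T}+\frac{H(H+1)}4\Lambda\eta\right).$$

### 4.2 Analysis for LGR-Kernel

We call queries *adaptive* if each may depend on the tracker's samples, its earlier random choices and any outside randomness. The tracker's current and future random choices are independent of all of these.

**Theorem 1** (Adaptive gradient estimation, proof in C.5). *Under Assumption 2, for any $s=2^J$ adaptive queries with $\|\Psi_{q_k}\|_{\rm op}\le R$, Algorithm 2 satisfies*
$$\mathbb E\sum_{k=1}^s\|\hat g_k-g(q_k)\|^2\le\frac{(J+1)^2\sigma^2R^2}{b}.$$
*Each query uses at most $b(J+2)$ gradient calls and $4s$ kernel applications in expectation. The Lipschitz condition on $\Psi$ is not needed for this theorem.*

Combining Theorem 1 with Lemmas 2 and 3 gives the main result. Write
$$T_\varepsilon=1+\frac{\sigma^2+(L+C_f+\sigma\Lambda)\Delta}{\varepsilon^2}.$$

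**Theorem 2** (Gradient and arithmetic complexity, proof in C.6). *Under Assumptions 1 and 2, LGR-Kernel has the following properties in both settings of Problem (1).*

**(a)** *For every $\theta>0$ and $T=4^H$,*
$$\mathbb E\|\operatorname{grad}f(X_\tau)\|\le\frac1{\sqrt T}\left[\frac{2\Delta}\theta+\theta\big(L+C_f+H(H+1)\sigma\Lambda\big)+4(H+1)\sigma\right].\tag{4}$$

**(b)** *In expectation, it uses $O(T\log^2T)$ gradient calls, $O(T\log T)$ kernel applications and $O(nrT\log^2T+nr^2T)$ further operations. At any given iteration, it stores $O(T)$ samples and an expected $O(\sqrt T)$ matrices.*

**(c)** *With $\theta=\sqrt{\Delta/(L+C_f+\sigma\Lambda)}$, it finds an $\varepsilon$-critical point using $\tilde O(T_\varepsilon)$ expected gradient calls, kernel applications and retractions.*

**(d)** *With $\theta=1$ and successive runs $H=1,2,\dots$ from $X_0$, it needs none of $L,C_f,\sigma,\Delta,\varepsilon$ as input. For fixed problem constants, every run from some $H_\varepsilon$ onward returns an $\varepsilon$-critical point, and the expected cost through run $H_\varepsilon$ is $\tilde O(\varepsilon^{-2})$.*

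**Corollary 1** (Nearly linear time, proof in C.6). *For family (A) and $0<\varepsilon\le B$, an $\varepsilon$-critical point can be found with $\tilde O(r^{3/2}B^2\varepsilon^{-2})$ gradient calls and $\tilde O(nr^{7/2}B^2\varepsilon^{-2})$ operations in expectation. The hidden factors do not depend on $n$, $N$ or the data distribution.*

A two-point testing argument shows that the exponent is optimal.

**Proposition 2** (Lower bound, proof in C.7). *Let $n\ge2$ and $0<\varepsilon\le B/20$. Any algorithm that returns an $\varepsilon$-critical point for every online problem in family (A) makes more than $B^2/(300\varepsilon^2)$ expected gradient calls on one of them. That problem satisfies Assumption 2 with $\sigma^2=2B^2$.*

**Remark 2.** **(i)** For fixed $r$ and $B$, the time in Corollary 1 is, up to logarithms, the time needed to read as many dense data vectors as Proposition 2 requires.

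**(ii)** The scales in Algorithm 1 serve to reduce the kernel work. A single tracker with $b=1$, $s=T$ and $R=1$, queried at every iterate, already gives $\tilde O(\varepsilon^{-2})$ gradient calls by Theorem 1 and Lemma 2. This variant needs no Lipschitz condition on the noise, but uses $O(T^2)$ kernel applications.

### 4.3 Analysis for LGR-Blind

**Lemma 4** (Blind estimation, proof in C.8). *Under Assumption 3, for any $s$ adaptive queries with $\|\Psi_{q_k}\|_{\rm op}\le R$, Algorithm 3 satisfies*
$$\mathbb E\sum_{k=1}^s\|\hat g_k-g(q_k)\|^2\le\frac{C_0^2\sigma^2R^2\log_2(2s)}s,$$
*where $C_0$ is an absolute constant. In total, it uses $O(s^{5/2}\log 2s)$ gradient calls and $O(nrs^{5/2}\log 2s)$ further operations in expectation.*

**Theorem 3** (Complexity without a kernel, proof in C.9). *Under Assumptions 1 and 3, LGR-Blind satisfies (4) with $\sigma$ replaced by $C_0\sigma$. With $\theta$ as in Theorem 2(c), it finds an $\varepsilon$-critical point using*
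$$\tilde O\big(T_\varepsilon\min\{T_\varepsilon^{1/4},N^{1/3}\}\big)$$
*expected gradient calls, where $N=\infty$ in the online setting. The expected further work is $O(nr)$ times this bound, plus $\tilde O(nr^2T_\varepsilon)$.*

## 5 Conclusion

Under Hilbertian noise with a known kernel, the gradients along a whole trajectory can be estimated, on average, at nearly the statistical cost of one gradient. This gives the optimal exponent $2$ for a class that contains standard nonquadratic problems on Stiefel manifolds.

The methods store samples and occasionally evaluate large batches, and we have not tested them numerically. We do not know whether the exponent $5/2$ is optimal when the features are unknown.

## Appendix

### A Notations

The symbol $\|\cdot\|$ denotes the Euclidean, Frobenius or Hilbert-space norm, and $\|\cdot\|_{\rm op}$ denotes the operator norm. A star denotes the adjoint. The notation $\tilde O$ hides powers of the logarithm of its argument.

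We count real arithmetic operations. A scalar function evaluation or a random index costs $O(1)$, and a polar retraction costs $O(nr^2)$.

### B Relevant Lemmas

The following identities are standard in online regression; see [23].

**Lemma 5.** *For $\lambda>0$, let $\Sigma=\lambda I+\mathbf Z\mathbf Z^\top$ and $F(\Theta)=\|\mathbf Y-\Theta\mathbf Z\|^2+\lambda\|\Theta\|^2$. For a new pair $(z,y)$, define $\rho$ and $\hat y$ as in Algorithm 3. Appending this pair multiplies $\det\Sigma$ by $1+\rho$ and increases $\min F$ by $\|y-\hat y\|^2/(1+\rho)$.*

*Proof.* The minimizer of $F$ is $\hat\Theta=\mathbf Y\mathbf Z^\top\Sigma^{-1}$. The Woodbury identity gives $\rho=z^\top\Sigma^{-1}z$ and $\hat y=\hat\Theta z$. The first claim is then the matrix determinant lemma.

For the second claim, the case $z=0$ is immediate. Otherwise, note that
$$F(\Theta)=\min F+\|(\Theta-\hat\Theta)\Sigma^{1/2}\|^2.$$
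Subject to $(\Theta-\hat\Theta)z=v$, the last term has minimum $\|v\|^2/\rho$. The increase in $\min F$ is therefore
$$\min_v\big\{\|v\|^2/\rho+\|y-\hat y-v\|^2\big\}=\frac{\|y-\hat y\|^2}{1+\rho}.\qquad\square$$

### C Proofs for Sections 3 and 4

#### C.1 Proof of Lemma 1

Write $G=XA+G_\perp$ with $X^\top G_\perp=0$. Then $\Pi_X(G)=X(A-A^\top)+G_\perp$. This matrix is tangent and has norm at most $2\|G\|$. Moreover,
$$\langle G,\Pi_X(G)\rangle=\tfrac12\|A-A^\top\|^2+\|G_\perp\|^2\ge\tfrac12\|\Pi_X(G)\|^2.$$

Let $d_i$ be the singular values of a tangent $D$. Those of $X+D$ are $\sqrt{1+d_i^2}\ge1$, and the retraction replaces them by ones. It is therefore the Euclidean projection of $X+D$ onto the operator-norm unit ball. This ball is convex and contains $X$, which gives the first retraction bound. The second follows from $\sum_i(\sqrt{1+d_i^2}-1)^2\le\frac14\sum_i d_i^4\le\frac14\|D\|^4$. $\square$

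#### C.2 Proof of Proposition 1

It suffices to write $\nabla f(X;\xi)=\Psi(X)v_\xi$ with $\mathbb E\|v_\xi\|^2\le\sigma^2$, and then take $w_\xi=v_\xi-\mathbb Ev_\xi$.

For a unit vector $x$, put $\varphi(x)=\bigoplus_{j\ge0}2^{-(j+1)/2}x^{\otimes j}$. For unit vectors with $u=x^\top y$,
$$\langle\varphi(x),\varphi(y)\rangle=\frac1{2-u},\qquad \|\varphi(x)-\varphi(y)\|^2=\frac{2(1-u)}{2-u}\le\|x-y\|^2.$$
In particular, $\|\varphi(x)\|=1$.

**Family (A).** Let $\mathcal H$ consist of $r$-tuples of Hilbert–Schmidt operators from the feature space to $\mathbb R^n$. Define
$$\Psi(X)(V_1,\dots,V_r)=[V_1\varphi(x_1),\dots,V_r\varphi(x_r)].$$
This map has norm one, is $1$-Lipschitz in $X$, and has the stated kernel.

Write $\phi'_{c,\xi}(z)=\sum_j\beta_jz^j$. Parseval's identity on circles with radii increasing to $\sqrt2$ gives $\sum_j2^j\beta_j^2\le B^2$. Set
$$\psi=\bigoplus_j2^{(j+1)/2}\beta_ja_\xi^{\otimes j},\qquad V_c=a_\xi\langle\psi,\cdot\rangle.$$
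Then $V_c\varphi(x_c)=a_\xi\phi'_{c,\xi}(a_\xi^\top x_c)$, which is column $c$ of the sample gradient. Also $\|V_c\|_{\rm HS}^2\le2B^2$, so we may take $\sigma^2=2rB^2$.

On $[-1,1]$ we have $|\phi'_{c,\xi}|\le B$, and Cauchy's estimate gives $|\phi''_{c,\xi}|\le B/(\sqrt2-1)<3B$. The bounds on $L$, $C_f$ and $\Delta$ follow column by column.

**Family (B).** Take $\Phi(X)=\varphi(\operatorname{vec}(X)/\sqrt r)$ and $\Psi(X)V=V\Phi(X)$ on the space of Hilbert–Schmidt operators. The kernel is multiplication by $\langle\Phi(X),\Phi(Y)\rangle$, and $\Lambda=r^{-1/2}$. The operator with blocks $2^{(j+1)/2}r^{j/2}C_{j,\xi}$ represents the sample gradient. Its mean squared norm is $\sigma_{\rm ser}^2$.

**Family (C).** The Matérn kernel $(1+d)e^{-d}$ on $\mathbb R^{nr}$ has Fourier transform proportional to $(1+\|\omega\|^2)^{-(nr+3)/2}$. Its reproducing kernel Hilbert space is therefore the Sobolev space of order $(nr+3)/2$, with an equivalent norm [24, Corollary 10.13]. Its feature map has norm one and satisfies
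$$\|\Phi(X)-\Phi(Y)\|^2=2\big(1-(1+d)e^{-d}\big)\le d^2.$$
Multiply $\nabla f(\cdot;\xi)$ by a fixed smooth cutoff that equals one on $\mathcal M$ and is supported in the given neighborhood. Each entry then has Sobolev norm at most a constant times the $C^\nu$ norm. Let $v_\xi$ be this matrix of functions, and let $\Psi(X)$ be evaluation at $X$. $\square$

#### C.3 Proof of Lemma 2

Put $E_t=G_t-\nabla f(X_t)$. Lemma 1 gives $\|Q_t\|\ge\|\operatorname{grad}f(X_t)\|-2\|E_t\|$. If $Q_t\ne0$, then
$$\frac{\langle\nabla f(X_t),Q_t\rangle}{\|Q_t\|}\ge\tfrac12\|Q_t\|-\|E_t\|\ge\tfrac12\|\operatorname{grad}f(X_t)\|-2\|E_t\|.$$
Smoothness and the two retraction bounds now yield
$$f(X_{t+1})\le f(X_t)-\tfrac\eta2\|\operatorname{grad}f(X_t)\|+2\eta\|E_t\|+\tfrac{L+C_f}2\eta^2.$$
This also holds if $Q_t=0$, since then $X_{t+1}=X_t$ and $\|\operatorname{grad}f(X_t)\|\le2\|E_t\|$. Sum over $t$ and multiply by $2/(\eta T)$. $\square$

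#### C.4 Proof of Lemma 3

Let $\zeta_t$ be the tracker error at iteration $t$. If $s(t)=S$, then $E_t=\zeta_t$. Otherwise $E_t=E_{t-s(t)}+\zeta_t$, and subtracting $s(t)$ clears the lowest nonzero binary digit of $t$.

When this recursion is unrolled, $\zeta_t$ occurs in $E_{t'}$ only if $t\le t'<t+s(t)$, and then only once. Hence
$$\sum_{t<T}\|E_t\|\le\sum_{t<T}s(t)\|\zeta_t\|.$$

Scale $S$ receives exactly $S$ queries. By (3), it contributes at most $S\kappa(H+1)$ to the expectation of the right side.

A scale $s=2^h<S$ receives $T/(2s)$ queries and uses $T/(2s^2)$ trackers. Its contribution is at most
$$s\cdot\frac T{2s^2}\cdot\kappa\Lambda\eta s(h+1)=\frac T2\kappa\Lambda\eta(h+1).$$
Sum over $h=0,\dots,H-1$, add the contribution of scale $S$, and divide by $T=S^2$. $\square$

#### C.5 Proof of Theorem 1

**Error decomposition.** Let $\bar w_j$ be the average of $w_\xi$ over the first $2^jb$ samples, and put $d_j=\bar w_j-\bar w_{j-1}$. The vector $d_j$ is a sum of $2^jb$ independent centered vectors with coefficients $\pm(2^jb)^{-1}$. Thus
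$$\mathbb E\|d_j\|^2\le\frac{\sigma^2}{2^jb},\qquad\mathbb E\|\bar w_J\|^2\le\frac{\sigma^2}{sb}.\tag{5}$$
The mean gradient cancels between levels, so $\bar g_j(q)-\bar g_{j-1}(q)=\Psi_qd_j$ for every $q$.

Let $u_{j,k}$ be the value of $u_j$ when query $k$ arrives, and set $e_{j,k}=\Psi_{q_k}(d_j-u_{j,k})$. Since $\bar w_0=\bar w_J-\sum_jd_j$,
$$\hat g_k-g(q_k)=\Psi_{q_k}\bar w_J-\sum_{j=1}^Je_{j,k}.\tag{6}$$

**Error at one level.** If $\ell_k\ge j$, then $u_{j,k+1}=u_{j,k}+R^{-2}\Psi_{q_k}^*e_{j,k}$. Consequently,
$$\begin{aligned}\|d_j-u_{j,k+1}\|^2&=\|d_j-u_{j,k}\|^2-2R^{-2}\|e_{j,k}\|^2+R^{-4}\|\Psi_{q_k}^*e_{j,k}\|^2\\&\le\|d_j-u_{j,k}\|^2-R^{-2}\|e_{j,k}\|^2.\end{aligned}$$
If $\ell_k<j$, then $u_j$ does not change. Telescoping from $u_{j,1}=0$ gives
$$\sum_{k=1}^s\mathbf 1\{\ell_k\ge j\}\,\|e_{j,k}\|^2\le R^2\|d_j\|^2.$$
This inequality holds pathwise, however the queries depend on the samples.

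The level $\ell_k$ is drawn after $q_k$ and $u_{j,k}$ are fixed, and is independent of $e_{j,k}$. Taking expectations and using (5), we obtain
$$\mathbb E\sum_{k=1}^s\|e_{j,k}\|^2\le2^jR^2\,\mathbb E\|d_j\|^2\le\frac{\sigma^2R^2}b.$$

**Summing the levels.** By (5), we also have
$$\mathbb E\sum_{k=1}^s\|\Psi_{q_k}\bar w_J\|^2\le sR^2\,\mathbb E\|\bar w_J\|^2\le\frac{\sigma^2R^2}b.$$
Applying Cauchy–Schwarz to the $J+1$ terms in (6) proves the error bound.

**Cost.** A query evaluates the first $2^\ell b$ samples at no more than two points. Since
$$\mathbb E2^\ell=1+\sum_{j=1}^J2^{j-1}2^{-j}=1+J/2,$$
it uses at most $b(J+2)$ expected gradient calls.

A query adds $\ell$ terms to the stored lists, and $\mathbb E\ell<1$. The lists therefore contain at most $s$ terms in expectation. Remark 1 gives the bound on kernel applications. $\square$

#### C.6 Proofs of Theorem 2 and Corollary 1

**Part (a).** With $b=s$, Theorem 1 and Cauchy–Schwarz give
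$$\mathbb E\sum_{k=1}^s\|\hat g_k-g(q_k)\|\le(J+1)\sigma R.$$
This is (3) with $\kappa=\sigma$. Insert Lemma 3 into Lemma 2 and use $\eta=\theta/\sqrt T$.

**Part (b).** Scale $s=2^h$ receives at most $T/s$ queries. By Theorem 1, it uses at most $T(h+2)$ gradient calls and $4T$ kernel applications in expectation. Summing over $0\le h\le H$ gives the stated counts.

Each call or application entails $O(nr)$ further operations, and step (S3) of Algorithm 1 costs $O(nr^2)$.

One tracker is active per scale. It holds $s^2$ samples and an expected $O(s)$ matrices, and these quantities sum geometrically over the scales. The outer loop needs only $O(H)$ earlier pairs $(X_t,G_t)$.

**Part (c).** For the stated $\theta$, the right side of (4) is
$$O\Big(H^22^{-H}\sqrt{\sigma^2+(L+C_f+\sigma\Lambda)\Delta}\Big).$$
It is at most $\varepsilon$ for some $T=4^H=O(T_\varepsilon\log^4(2T_\varepsilon))$. Now apply part (b).

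**Part (d).** For $\theta=1$ and fixed problem constants, (4) is $O(H^22^{-H})$. The expected cost of the first $H$ runs is $O(H^24^H)$. This proves the claim.

For Corollary 1, Proposition 1 gives $T_\varepsilon=O(r^{3/2}B^2\varepsilon^{-2})$. A gradient call and a kernel application each cost $O(nr)$. Parts (b) and (c) give both bounds. $\square$

#### C.7 Proof of Proposition 2

Let $\mathbf e_1,\mathbf e_2$ be coordinate vectors in $\mathbb R^n$. Take $f(X;\xi)=B\xi^\top x_1$ with $\xi\in\{\pm\mathbf e_1,\pm\mathbf e_2\}$. This loss belongs to family (A). Only one column is involved, so the construction in C.2 gives $\sigma^2=2B^2$.

Put $\gamma=5\varepsilon/B\le1/4$. For $i\in\{1,2\}$, let $P_i$ give mass $(1\pm2\gamma)/4$ to $\pm\mathbf e_i$ and mass $1/4$ to each other point. The resulting objective is $f_i(X)=B\gamma\,\mathbf e_i^\top x_1$.

The first column of $\operatorname{grad}f_i(X)$ has norm $B\gamma\sqrt{1-(\mathbf e_i^\top x_1)^2}$. Since $x_1$ is a unit vector,
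$$\|\operatorname{grad}f_1(X)\|+\|\operatorname{grad}f_2(X)\|\ge B\gamma\qquad(X\in\mathcal M).\tag{7}$$

Direct computation gives $\mathrm{KL}(P_1\|P_2)\le\chi^2(P_1\|P_2)\le6\gamma^2$. Suppose that the algorithm makes at most $B^2/(300\varepsilon^2)=1/(12\gamma^2)$ expected calls under $P_1$.

The first call on a sample reveals it, and later calls on that sample add no information. By the chain rule, the divergence between the two transcript laws is at most $1/2$. Pinsker's inequality then bounds their total variation distance by $1/2$.

Integrating (7) against the common part of the two laws shows that the two expected gradient norms sum to at least $B\gamma/2$. One of them is at least $5\varepsilon/4$, a contradiction. $\square$

#### C.8 Proof of Lemma 4

By scaling, assume $\sigma=R=1$, so that $\lambda=8/m$. Let $\Phi_q$ be $\Phi(X)$ for a point query and $\Phi(X)-\Phi(Y)$ for a pair. Then $\|\Phi_q\|\le1$.

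**Comparing probes and blocks.** Let $W^i$ be the average of $W_\xi$ over block $i$, and let $\bar W=s^{-1}\sum_iW^i$. We have $z(q)=\mathsf P\Phi_q$ and $y(q)=\mathsf A\Phi_q$, where
$$\mathsf P=(2s)^{-1/2}(W_{\xi_a}-W_{\xi'_a})_{a\le s},\qquad\mathsf A=(W^i-\bar W)_{i\le s}.$$
Put $\hat C=\mathsf P^*\mathsf P$ and $\tilde C=\sum_i(W^i)^*W^i$. Then
$$\operatorname{tr}\hat C\le2,\qquad\mathsf A^*\mathsf A\preceq\tilde C,\qquad\mathbb E\operatorname{tr}\tilde C\le1.$$

The operators $\hat C$ and $\tilde C$ are independent. Each is an average of $s$ independent terms with mean $\mathbb E[W_\xi^*W_\xi]$. The terms of $\hat C$ have Hilbert–Schmidt norm at most $2$. Those of $\tilde C$ are $V_i^*V_i$, where $V_i=\sqrt sW^i$. Expanding the fourth moment of a sum of independent centered vectors gives
$$\mathbb E\|V_i^*V_i\|_{\rm HS}^2\le\mathbb E\|V_i\|_{\rm HS}^4\le\frac{s^2+2s(s-1)}{s^2}\le3.$$
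Therefore $\delta=\|\tilde C-\hat C\|_{\rm HS}$ satisfies $\mathbb E\delta^2\le7/s$.

**A predictor that works for every query.** Define $\Theta=\mathsf A(\hat C+\lambda I)^{-1}\mathsf P^*$. Then $y(q)-\Theta z(q)=\mathsf Av$, where $v=\lambda(\hat C+\lambda I)^{-1}\Phi_q$ has norm at most one. The inequality $x/(x+\lambda)^2\le1/(4\lambda)$ for $x\ge0$ gives
$$\|y(q)-\Theta z(q)\|^2\le\langle v,\hat Cv\rangle+\delta\le\frac2m+\delta,\qquad\lambda\|\Theta\|^2\le\frac{\operatorname{tr}\tilde C}4.\tag{8}$$

**The number of records.** Let $K\le s$ be the total number of recorded queries. Assign to every query a coin with heads probability $1/m$, used only in (S3), and let $K_0$ count the heads. At least $K-K_0$ records have $\rho>1$. By Lemma 5, the final matrix $\mathbf Z$ satisfies
$$(K-K_0)\ln2\le\ln\det(I+\mathbf Z\mathbf Z^\top/\lambda).$$

Since $\|\mathsf P\|_{\rm HS}^2\le2$, every $z(q)$ has squared norm at most $2$. Its component orthogonal to the top $m$ left singular vectors of $\mathsf P$ has squared norm at most $2/m$.

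Apply Fischer's determinant inequality to this splitting, and bound the log-determinant on the orthogonal complement by the trace. This gives
$$\ln\det(I+\mathbf Z\mathbf Z^\top/\lambda)\le m\ln(1+2K/\lambda)+\frac{2K}{m\lambda}\le m\ln(1+ms)+\frac K4.$$
It follows that
$$K\le\bar K:=3m\ln(1+ms)+2K_0.$$
The variable $\bar K$ is independent of $\delta$. Since $\mathbb EK_0=s/m\le m$, we have $\mathbb E\bar K=O(m\log2s)$.

**The estimation error.** Write $y_k=y(q_k)$. Telescoping the second identity of Lemma 5 and comparing with (8) gives
$$\sum_{k\text{ recorded}}\frac{\|y_k-\hat y_k\|^2}{1+\rho_k}\le\bar K\Big(\frac2m+\delta\Big)+\frac{\operatorname{tr}\tilde C}4.$$
Because $m\le2\sqrt s$, the right side has expectation $O(\log2s)$. A query with $\rho_k\le1$ is recorded with probability $1/m$, independently of its prediction error. Hence
$$\mathbb E\sum_{k:\rho_k\le1}\|y_k-\hat y_k\|^2=O(m\log2s).\tag{9}$$

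The blocks of every $y(q)$ sum to zero. So do those of $\hat y_k$, which is a linear combination of such vectors. Given the samples and the past, the answer in (S3) therefore has mean $\bar g(q_k)$ and variance $\|y_k-\hat y_k\|^2/(sm)$. The answer in (S2) equals $\bar g(q_k)$. By (9),
$$\mathbb E\sum_k\|\hat g_k-\bar g(q_k)\|^2=O(s^{-1}\log2s).$$
Finally,
$$\mathbb E\sum_k\|\bar g(q_k)-g(q_k)\|^2\le s\,\mathbb E\|\bar W\|_{\rm HS}^2\le1/s.$$
These two estimates prove the error bound.

**Cost.** A record takes at most $2s^2$ calls for the blocks. Each query takes at most $4s+2ms$ other calls. The expected total is $O(s^{5/2}\log2s)$.

Maintain $(\mathbf Z^\top\mathbf Z+\lambda I)^{-1}$ by block inversion. The regression then costs $O(nrs(K+1))$ operations per query, since $K\le s$. Summing over the $s$ queries and taking expectations gives the arithmetic bound. $\square$

#### C.9 Proof of Theorem 3

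Lemma 4 and Cauchy–Schwarz give (3) with $\kappa=C_0\sigma$. Exact answers satisfy (3) as well. Lemmas 2 and 3 give the stationarity bound, and $T=\tilde O(T_\varepsilon)$ suffices as in C.6.

A scale with $s^{3/2}\le N$ uses at most $T/s^2$ trackers, and hence $O(T\sqrt s\log2s)$ expected calls. At such a scale, $\sqrt s\le\min\{T^{1/4},N^{1/3}\}$.

A scale with $s^{3/2}>N$ uses at most $2NT/s$ calls. At such a scale,
$$N/s\le\min\{\sqrt s,N^{1/3}\}\le\min\{T^{1/4},N^{1/3}\}.$$

Summing over the $H+1$ scales proves the call bound. The arithmetic bound follows from Lemma 4 and the $O(nr^2)$ cost of each outer step. $\square$
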